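\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\calS}{\mathcal S}
\newcommand{\calE}{\mathcal E}
\newcommand{\calG}{\mathcal G}
\newcommand{\calI}{\mathcal I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\Large Distributed principal support vector machines recover directions that the pooled estimator misses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The naive distributed estimator of Jin, Ying and Yu (2019) fits linear support vector machines on $k$ batches of size $m=n/k$ and averages the outer products of their normal vectors. It was designed to imitate the estimator computed from the pooled data. We show that it identifies strictly more. For $p$ normal predictors, any cost parameter and any fixed $m\ge p+5$, its spectrum determines the whole central subspace at the root-$n$ rate for an open and dense set of links. This holds for a binary response, where the pooled matrix has rank at most one. It also holds among the links whose inverse moments are uninformative up to any prescribed order, where the pooled population matrix is zero. Exceptional links exist at each batch size. With equally likely classes and class-balancing weights, however, the leading eigenvector estimates a direction of the central subspace for every link once $m$ is large, so every such single-index model is recovered. For the links that defeat the pooled estimator we find the exact condition for consistency as $m$ grows. It is a lower bound on the number of machines, and in the simplest case it reads $m=o(n^{1/3})$.
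\end{abstract}

{\bf Key Words:} Distributed estimation; Exhaustiveness; Principal support vector machine; Sufficient dimension reduction; Symmetric dependence

\section{Introduction}

Sufficient dimension reduction looks for a few linear combinations of a $p$-dimensional predictor $X$ that carry all of its information about a response $Y$. One seeks a matrix $\beta$ with
$$Y\perp\!\!\!\perp X\mid \beta\T X .$$
The smallest column space with this property is the central subspace $\calS_{Y\mid X}$, whose dimension we write as $d$. A method is exhaustive if it estimates the whole of this subspace.

Sliced inverse regression (Li, 1991) uses the first moment of $X$ given $Y$ and misses symmetric dependence. Sliced average variance estimation (Cook and Weisberg, 1991), principal Hessian directions (Li, 1992) and directional regression (Li and Wang, 2007) use second moments, and fail when these are uninformative too. Methods built to be exhaustive use other tools, such as Fourier transforms (Zhu and Zeng, 2006) or local smoothing (Yin and Li, 2011).

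Linear principal support vector machines (Li, Artemiou and Li, 2011) estimate the central subspace from the normal vectors of hyperplanes that separate slices of the response. The method has two known limitations. It finds at most one direction for a binary response, which led Shin et al.\ (2017) to vary the class weights. It also fails under symmetric dependence, whatever the weights. The known remedies for symmetry change the features, by a kernel (Li, Artemiou and Li, 2011) or by folding the data (Prendergast and Garnham, 2016).

To reduce the computing time, Jin, Ying and Yu (2019) proposed a naive distributed estimator. It splits the $n$ observations into $k$ batches of size $m$ and averages the local candidate matrices. Their theory gives it the limit law of the pooled estimator under conditions that require $n=o(m^2)$. Matching the pooled estimator is also the aim in distributed risk minimization (Zhang, Duchi and Wainwright, 2013; Rosenblatt and Nadler, 2016) and distributed support vector machines (Wang et al., 2019). Splitting is known to improve the rate for the same target in some nonstandard problems (Banerjee, Durot and Sen, 2019). It can also help inverse regression when the machines hold different populations (Xu, Zhu and Fan, 2022; Li et al., 2025).

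The naive estimator raises a different question. For a binary response the pooled candidate matrix is one outer product, whereas the distributed matrix is an average of $k$ of them and can have full rank. Are its additional eigenvectors only noise, or can a random split of identically distributed data reveal directions that the pooled fit does not contain?

We show that it can, and that splitting removes both limitations of the method. For normal predictors, the expected local matrix is a multiple of the identity plus a matrix $\Delta$ supported on the central subspace. Our first main result, Theorem \ref{th:generic}, is that $\Delta$ has full rank $d$ for a generic link, at every batch size $m\ge p+5$ and every cost. This remains true within the class of links that are invisible to all inverse moments up to a given order. The eigenvalues of $\Delta$ can have either sign, so the informative eigenvectors need not be the leading ones. Selecting them correctly gives an asymptotically normal root-$n$ estimator. Our second main result, Theorems \ref{th:every} and \ref{th:threshold}, covers every link with two equally likely classes. It gives the exact order of $\Delta$ under class-balancing weights, and the exact number of machines needed to detect it. We know of no earlier result in which splitting a homogeneous sample enlarges the subspace that a dimension reduction method identifies.

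Several ingredients have precedents. Fan et al.\ (2019) used symmetry to show that local principal components are unbiased, and Theorem \ref{th:structure} is an argument of that type. Buja and Stuetzle (2016) observed that a statistic averaged over samples of fixed size is a polynomial in the distribution. Rifkin, Pontil and Verri (1999) described when a support vector machine has a zero normal vector. Selecting the eigenvalues that differ from a repeated one is familiar from invariant coordinate selection (Tyler et al., 2009). The closest ideas in spirit are that the sampling variance of a linear fit reflects nonlinearity (Buja et al., 2019), and that disagreement between workers in local stochastic gradient descent reflects the curvature of the loss (Dimlioglu, Topollai and Choromanska, 2026). Neither work concerns identification of the central subspace.

As an illustration, let $Y=\sign(x_1x_2x_3)$ with standard normal predictors. The pooled linear machines and the four moment methods above all have population matrix zero. Yet the three leading eigenvectors of the naive distributed matrix, with class-balancing weights and a sufficiently large fixed batch size, are root-$n$ consistent for the central subspace. Our results assume normal predictors and fixed $p$. The eigenvalue gaps can be small, and we do not claim greater accuracy than that of methods designed for exhaustiveness.

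\section{Naive distributed estimation revisited}

Fix dividing points $q_1,\ldots,q_L$, with repetitions allowed, and put $\tilde Y^{(\ell)}=I(Y>q_\ell)-I(Y\le q_\ell)$. The distinct points cut the range of $Y$ into $R\ge2$ ordered slices. Let $H\in\{1,\ldots,R\}$ be the slice that contains $Y$. Let $\calI_j$, $\hat\mu_j$ and $\hat\Sigma_j$ be the index set, mean and covariance matrix (with divisor $m$) of the $j$th batch. That batch minimizes
\begin{equation}\label{eq:obj}
\psi\T\hat\Sigma_j\psi+\frac{\lambda}{m}\sum_{i\in\calI_j}w_\ell(\tilde Y_i^{(\ell)})\big[1-\tilde Y_i^{(\ell)}\{\psi\T(X_i-\hat\mu_j)-t\}\big]^+
\end{equation}
over $(\psi,t)$ and returns the normal vector $\hat\psi_{j,\ell}$. The original method has $w_\ell\equiv1$. The weighted method has $w_\ell(1)=1-\pi_\ell$ and $w_\ell(-1)=\pi_\ell$. The naive distributed candidate matrix is
$$\widetilde M=\frac1k\sum_{j=1}^k\widehat M_j,\qquad \widehat M_j=\sum_{\ell=1}^L\hat\psi_{j,\ell}\hat\psi_{j,\ell}\T .$$
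The pooled matrix is the case $k=1$. It has rank at most $L$, as do its population version $M_0$ and the refined estimator of Jin, Ying and Yu (2019).

\begin{proposition}\label{pr:basic}
Under Assumptions 1 and 2 in the Appendix, $\hat\psi_{j,\ell}$ exists and is unique almost surely if $m>p$. Replacing each $X_i$ by $AX_i+a$, with $A$ invertible, replaces it by $(A\T)^{-1}\hat\psi_{j,\ell}$. Moreover,
\begin{equation}\label{eq:bound}
\|\hat\psi_{j,\ell}\|^2\le\lambda\tr(\hat\Sigma_j^{-1}).
\end{equation}
Hence $E\|\hat\psi_{j,\ell}\|^4<\infty$ for $m\ge p+5$, and $\limsup_{m\to\infty}E\|\hat\psi_{j,\ell}\|^q<\infty$ for every $q>0$.
\end{proposition}

Let $\hat\Sigma$ be the covariance matrix of all $n$ predictors, which can be assembled from the $(\hat\mu_j,\hat\Sigma_j)$ in the same round of communication. We work with
$$\Phi=\widetilde M\hat\Sigma .$$
Its eigenvalues are real and affine invariant, and its eigenvectors transform as the central subspace does. From now on we may therefore take
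$$X=(U\T,W\T)\T\sim N(0,I_p),\qquad U\in\mathbb R^d,\qquad \calS_{Y\mid X}=\calS:=\mathbb R^d\times\{0\}.$$
The \emph{link} is the map $\eta=(\eta_1,\ldots,\eta_R)$ with $\eta_h(u)=P(H=h\mid U=u)$. For fixed $m$, both $\widetilde M$ and $\Phi$ converge to $M=E\widehat M_1$ as $k\to\infty$.

\begin{theorem}\label{th:structure}
Under Assumptions 1 and 2 in the Appendix, for each $m\ge p+5$ there are a number $c$ and a symmetric $d\times d$ matrix $\Delta=\Delta(\eta)$ such that
$$M=cI_p+\diag(\Delta,0).$$
\end{theorem}

Thus every eigenvector of $M$ with eigenvalue different from $c$ lies in the central subspace, however inaccurate the local fits are. We call a link \emph{exhaustive} if $\Delta(\eta)$ is nonsingular. Symmetry does not tell us whether $\Delta$ is nonzero, and this is the subject of the next section.

\section{Exhaustive distributed estimation}

We regard all measurable maps from $\mathbb R^d$ to the probability simplex as links, with the distance $\sum_hE|\eta_h(U)-\eta_h'(U)|$. A statement about generic links alone would say little about symmetric dependence, which is itself exceptional. We therefore work inside the difficult classes. For an integer $r\ge1$ and a group $\calG$ of orthogonal $d\times d$ matrices, let $\calE_r(\calG)$ consist of the $\calG$-invariant links such that
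$$\cov\{\eta_h(U),f(U)\}=0\quad\text{for all $h$ and all polynomials $f$ of degree less than $r$.}$$
This set is closed and convex. It contains all links if $r=1$ and $\calG$ is trivial. If $r\ge2$, then $E(X\mid H)=0$. Jensen's inequality then shows that the population objective at $(\psi,t)$ exceeds its value at $(0,t)$ by at least $\|\psi\|^2$. So $M_0=0$ for all costs and weights. More generally, the moments of $X$ of order less than $r$ are the same in every slice.

\begin{theorem}\label{th:generic}
Suppose that Assumptions 1 and 2 in the Appendix hold, and fix $m\ge p+5$ and $r\ge1$. There are links $\eta^+,\eta^-,\eta^0$ that depend only on $\|u\|$, belong to $\calE_r(\calG)$ for every $\calG$, and have the following properties.
\begin{enumerate}
\item[(i)] $\Delta(\eta^+)$ is positive definite and $\Delta(\eta^-)$ is negative definite.
\item[(ii)] For every link $\eta$, the link $(1-\tau)\eta+\tau\eta^+$ is exhaustive for all but at most $dm$ values of $\tau\in[0,1]$. The exhaustive links are open and dense in $\calE_r(\calG)$ for every $\calG$.
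\item[(iii)] $\Delta(\eta^0)=0$, although $\calS_{H\mid X}=\calS$ under $\eta^0$.
\end{enumerate}
\end{theorem}

No relation between $d$ and $L$ is required, so one unweighted support vector machine per batch suffices for any $d$. By Baire's theorem, a generic link in $\calE_r(\calG)$ is exhaustive for all $m\ge p+5$ at once. Part (iii) shows that ``generic'' cannot be replaced by ``every'' at a given batch size.

Part (i) shows that the sign of $\Delta$ must be allowed for. Suppose that $p>2d$. This can be arranged by appending independent normal coordinates to $X$, a device also used by Luo and Li (2021). Then $c$ is the median eigenvalue of $M$. Define $\widetilde\calS$ as the span of the eigenvectors of $\Phi$ whose eigenvalues differ from the median eigenvalue of $\Phi$ by more than $k^{-1/4}$. Write $A_{21}$ for the lower left $(p-d)\times d$ block of a matrix $A$, and put
$$T_j=(\widehat M_j)_{21}+\frac cm\sum_{i\in\calI_j}W_iU_i\T,\qquad \Omega=\frac{E(T_1\T T_1)}{p-d}.$$

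\begin{theorem}\label{th:clt}
Suppose that Assumptions 1 and 2 in the Appendix hold and $p>2d$. Fix $m\ge p+5$ and let $k\to\infty$. For every link, the projection onto $\widetilde\calS$ is within $O_P(n^{-1/2})$ of the projection onto the column space of $\diag(\Delta,0)$. If the link is exhaustive, then with probability tending to one $\widetilde\calS$ is the column space of a matrix $(I_d,\widetilde\Gamma\T)\T$, and
$$n^{1/2}\,\mathrm{vec}(\widetilde\Gamma)\to N\big(0,\ m\Delta^{-1}\Omega\Delta^{-1}\otimes I_{p-d}\big)$$
in distribution. The span of the $d$ leading eigenvectors, of either $\Phi$ or $\widetilde M$, is root-$n$ consistent for $\calS$ if $\Delta$ is positive definite. It is asymptotically orthogonal to $\calS$ if $\Delta$ is negative definite.
\end{theorem}

In particular, for standardized predictors the unmodified estimator of Jin, Ying and Yu (2019) recovers the whole central subspace on one nonempty open set of links, and becomes orthogonal to it on another. The estimator $\widetilde\calS$ succeeds on both and does not need to know $d$.

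\section{Extensions to every link through class-balancing weights}

Let $Y=\pm1$ with equal probabilities. This covers a continuous response dichotomized at its median. A binary response with known unequal class probabilities can be brought to this form by flipping majority labels at random, which leaves the central subspace unchanged. Each batch now fits one weighted machine, with $\pi_1$ equal to its own proportion of positive labels.

Define
$$r=\min\{a\ge1:E(YX^{\otimes a})\ne0\},\qquad s=2\lfloor r/2\rfloor .$$
The number $r$ is the information exponent of the link (Dudeja and Hsu, 2018; Ben Arous, Gheissari and Jagannath, 2021). It is finite because $Y$ depends on $X$ and polynomials are dense in Gaussian $L^2$. If $r\ge2$, the direction of the pooled normal vector is asymptotically uniform, by Lemma \ref{le:ls} below with $m=n$.

\begin{theorem}\label{th:every}
Under Assumptions 1 and 3 in the Appendix, for every link there is a matrix $D$ such that
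$$m^s\Delta\to D\quad(m\to\infty),\qquad\tr D>0 .$$
If $r\ge2$, then $\tr D\ge(\lambda^2/16)\|E(YX^{\otimes r})\|_F^2$. Consequently, for every sufficiently large fixed $m$, the unit leading eigenvector of $\Phi$ is at distance $O_P(n^{-1/2})$ from $\calS$. If $d=1$, every link is exhaustive for all sufficiently large $m$.
\end{theorem}

For $r\ge2$ the signal weakens as the batches grow. The next theorem determines how large they may be.

\begin{theorem}\label{th:threshold}
Suppose that Assumptions 1 and 3 in the Appendix hold and $r\ge2$. Let $m\to\infty$ and $k\to\infty$. The distance from the unit leading eigenvector of $\Phi$ to $\calS$ tends to zero in probability if and only if
\begin{equation}\label{eq:threshold}
k/m^{2s-2}\to\infty,\qquad\text{that is,}\qquad m=o(n^{1/(2s-1)}).
\end{equation}
If $D$ is positive definite, \eqref{eq:threshold} is also necessary and sufficient for the span of the $d$ leading eigenvectors to be consistent for $\calS$. If $k/m^{2s-2}\to0$, the line spanned by the leading eigenvector is asymptotically uniform.
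\end{theorem}

The usual condition $n=o(m^2)$ bounds the number of machines from above, whereas \eqref{eq:threshold} bounds it from below. The two ranges are disjoint. This is why the existing asymptotic theory does not show the recovery of these links.

\section{Examples}

We evaluate Theorems \ref{th:every} and \ref{th:threshold} on three models with $X=(x_1,\ldots,x_p)\T\sim N(0,I_p)$:
\begin{align*}
\text{I:}\quad &Y=\sign(|x_1|-q),\quad q\text{ the median of }|x_1|,\\
\text{II:}\quad &Y=\sign(x_1x_2),\\
\text{III:}\quad &Y=\sign(x_1\cdots x_d),\quad d\ge3 .
\end{align*}
All three have $M_0=0$. For an even link with $r=2$, let $\Theta=E(YUU\T)$ be the matrix of principal Hessian directions. Expanding formula \eqref{eq:B} below gives three terms $2\Theta^2$ and two terms $(\tr\Theta)\Theta$, so that
$$D=\frac{\lambda^2}{8}\{3\Theta^2+(\tr\Theta)\Theta\}.$$
The averaged linear machines thus compute principal Hessian directions without using quadratic features. In Model I, $D=\lambda^2\Theta^2/2>0$. In Model II, $\Theta$ has zero diagonal and off-diagonal entry $2/\pi$, so $D=3\lambda^2I_2/(2\pi^2)$. In both, the central subspace is recovered exactly when $m=o(n^{1/3})$.

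In Model III, $r=d$. A signed permutation of $x_1,\ldots,x_d$ either preserves all labels or reverses all of them, and reversing all labels leaves $\widehat M_j$ unchanged. Hence $\Delta$ commutes with all signed permutations and is a multiple of $I_d$. By Theorem \ref{th:every}, $D$ is a positive multiple. So the $d$ leading eigenvectors are root-$n$ consistent for large fixed $m$. For growing $m$ the exact condition is $m=o(n^{1/3})$ if $d=3$, and $m=o(n^{1/7})$ if $d=4$ or $5$.

\section{Appendix}

\subsection{Regularity Conditions}

\textit{Assumption} 1. The observations are independent copies of $(X,Y)$, and the partition is independent of them. The predictor is normal with nonsingular covariance, and $1\le d<p$. The dimension $p$, the cost $\lambda>0$ and the dividing points are fixed.

\medskip\noindent
\textit{Assumption} 2. The weights $w_\ell(\pm1)$ lie in $[0,1]$. They may depend on the batch, by the same rule on all machines, through its size and its number of labels $\tilde Y^{(\ell)}_i=1$. Both weights are positive whenever both labels occur in the batch.

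\medskip\noindent
\textit{Assumption} 3. $P(Y=1)=P(Y=-1)=1/2$, $L=1$ and $\tilde Y^{(1)}=Y$. The weights are $w(1)=1-\hat\pi$ and $w(-1)=\hat\pi$, where $\hat\pi$ is the proportion of positive labels in the batch.

\medskip\noindent
Assumption 3 implies Assumption 2. No smoothness of the link is needed.

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Proposition \ref{pr:basic}]
Problem \eqref{eq:obj} is a convex quadratic program that is bounded below, so its minimum is attained. Almost surely $\hat\Sigma_j$ is positive definite, and then two minimizers with different $\psi$ would have a better midpoint. The objective involves $\psi$ and the predictors only through the numbers $\psi\T(X_i-\hat\mu_j)$, which gives equivariance. Its value at $(0,0)$ is at most $\lambda$. Hence $\hat\psi_{j,\ell}\T\hat\Sigma_j\hat\psi_{j,\ell}\le\lambda$, which implies \eqref{eq:bound}. For standard normal predictors each diagonal entry of $\hat\Sigma_j^{-1}$ is distributed as $m/\chi^2_{m-p}$, and the moment bounds follow.
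\end{proof}

\begin{proof}[Proof of Theorem \ref{th:structure}]
For every orthogonal $O$ of order $p-d$, the triples $(U,OW,Y)$ and $(U,W,Y)$ have the same law. By equivariance, $M$ commutes with $\diag(I_d,O)$. The choice $O=-I$ shows that the off-diagonal blocks vanish, and general $O$ shows that the lower block is a multiple of the identity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:generic}]
Let $\widehat M(h_1,\ldots,h_m)$ be the local matrix computed from $X_1,\ldots,X_m$ with prescribed slices $h_1,\ldots,h_m$. Then
\begin{equation}\label{eq:poly}
M(\eta)=\sum_{h_1,\ldots,h_m}E\Big\{\widehat M(h_1,\ldots,h_m)\prod_{i=1}^m\eta_{h_i}(U_i)\Big\}.
\end{equation}
By \eqref{eq:bound} and dominated convergence, $M$ is continuous in $\eta$. Along any segment of links it is a polynomial of degree at most $m$. Since $c=M_{pp}$, the same is true of $\Delta$. If the link is radial, that is, a function of $\|u\|$, equivariance gives
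$$\Delta=\tr(JM)\,I_d,\qquad J=\diag\{I_d/d,\ -I_{p-d}/(p-d)\}.$$

We construct radial links in which the top slice is rare. The leading contribution then comes from batches with a single positive label. With $\bar X_-$ the mean of $X_2,\ldots,X_m$, define
\begin{align*}
K(x)&=E\{\widehat M(R,1,\ldots,1)\mid X_1=x\},\\
K^\circ(z)&=E\{\widehat M(R,1,\ldots,1)\mid X_1-\bar X_-=z\}.
\end{align*}
We need two lemmas.

\begin{lemma}\label{le:lone}
For $m\ge p+5$, the function $K^\circ$ is bounded, and $K^\circ(z)$ is not a multiple of $I_p$ for any sufficiently small $z\ne0$.
\end{lemma}

\begin{lemma}\label{le:kappa}
For $m\ge p+5$, the function $\kappa(u)=E[\tr\{JK(X)\}\mid U=u]$ is bounded and radial, satisfies $E\kappa(U)=0$, and is not almost everywhere zero.
\end{lemma}

A bounded polynomial is constant, so $\kappa$ is not almost everywhere equal to a polynomial. The Hahn--Banach theorem in Gaussian $L^1$ gives a bounded $g_1$ that is orthogonal to all polynomials of degree less than $r$ and has $E\{g_1(U)\kappa(U)\}>0$. Averaging over the orthogonal group preserves both properties, so we may take $g_1$ radial. The bounded radial functions orthogonal to these polynomials form an infinite-dimensional space. Choose $g_2$ in this space, linearly independent of $g_1$, and rescale so that $|g_1|,|g_2|\le1/2$.

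For $0\le\theta\le\pi$ and $0<\epsilon\le1/2$, put $g=g_1\cos\theta+g_2\sin\theta$ and consider the link
$$\eta_R=\epsilon(1+g),\qquad\eta_1=1-\eta_R,\qquad\eta_h=0\ \text{ otherwise}.$$
It is radial and nonconstant, and it lies in every $\calE_r(\calG)$. In \eqref{eq:poly}, the term with all $h_i=1$ vanishes, because a constant fit then has objective zero. Terms with two or more $h_i=R$ are $O(\epsilon^2)$. Therefore
$$\tr(JM)=m\epsilon\,E[\{1+g(U)\}\kappa(U)]+O(\epsilon^2)=m\epsilon\,E\{g(U)\kappa(U)\}+O(\epsilon^2).$$
Fix $\epsilon$ so small that this is positive at $\theta=0$ and negative at $\theta=\pi$. These two links are $\eta^+$ and $\eta^-$, which proves (i).

By continuity, some intermediate $\theta$ gives a link $\eta^0$ with $\Delta=0$. Its central subspace is a nonzero subspace of $\calS$ that is invariant under all orthogonal maps of $\calS$. It therefore equals $\calS$, which proves (iii).

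Finally, $\det\Delta\{(1-\tau)\eta+\tau\eta^+\}$ is a polynomial in $\tau$ of degree at most $dm$ that is nonzero at $\tau=1$. So it has at most $dm$ roots. Convexity of $\calE_r(\calG)$ now gives density, and continuity of $\Delta$ gives openness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
The $\widehat M_j$ are independent and identically distributed with finite second moments. Hence $\widetilde M$, $\Phi$ and the symmetric matrix $\Phi^\circ=\hat\Sigma^{1/2}\widetilde M\hat\Sigma^{1/2}$ all equal $M+O_P(k^{-1/2})$. The matrices $\Phi$ and $\Phi^\circ$ have the same eigenvalues, and $\hat\Sigma^{-1/2}=I_p+O_P(n^{-1/2})$ maps eigenvectors of $\Phi^\circ$ to those of $\Phi$. More than half of the eigenvalues of $M$ equal $c$. By Weyl's inequality, with probability tending to one the rule selects exactly those eigenvalues whose limits differ from $c$. The Davis--Kahan theorem gives the first assertion. It also gives the assertions on the leading eigenvectors, since for definite $\Delta$ the eigenvalues of $M$ on $\calS$ lie all above or all below $c$.

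If $\Delta$ is nonsingular, then $\widetilde\Gamma$ exists with probability tending to one and is $O_P(k^{-1/2})$. Invariance of $\widetilde\calS$ under $\Phi$ means that
$$\Phi_{21}+\Phi_{22}\widetilde\Gamma=\widetilde\Gamma(\Phi_{11}+\Phi_{12}\widetilde\Gamma).$$
Since $\Phi=\widetilde M+M(\hat\Sigma-I_p)+O_P(k^{-1})$, it follows that
$$\widetilde\Gamma\Delta=\Phi_{21}+O_P(k^{-1})=\frac1k\sum_{j=1}^kT_j+O_P(k^{-1}).$$
The law of $T_j$ is invariant under left multiplication by orthogonal matrices. So $ET_j=0$ and $\cov\{\mathrm{vec}(T_j)\}=\Omega\otimes I_{p-d}$. The central limit theorem and $n=mk$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:every}]
Write $\hat\psi$ for the normal vector of the first batch.

Suppose first that $r=1$, so $s=0$. As $m\to\infty$, the convex function \eqref{eq:obj} converges in probability, pointwise and hence uniformly on compact sets, to
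$$\|\psi\|^2+(\lambda/2)E\{1-Y(\psi\T X-t)\}^+ .$$
This limit is convex and coercive, and its minimizers share one value $\psi_0$ of $\psi$. Hence $\hat\psi\to\psi_0$ in probability. Invariance under $W\mapsto-W$ gives $\psi_0\in\calS$. Among points with $\psi=0$ the origin is optimal, and there the gradient in $\psi$ is $-(\lambda/2)E(YX)\ne0$. So $\psi_0\ne0$. The moment bounds in Proposition \ref{pr:basic} give $M\to\psi_0\psi_0\T$, which proves the existence of $D$ with $\tr D>0$.

Now let $r\ge2$. Let $\hat b$ be the slope of the least squares regression of $Y$ on $X$, with intercept, in the first batch. We use two more lemmas.

\begin{lemma}\label{le:ls}
If $r\ge2$, then $m^{1/2}\hat b\to N(0,I_p)$ in distribution. For all $q,a>0$, we have $E\|m^{1/2}\hat b\|^q=O(1)$ and $E\|\hat\psi-\lambda\hat b/4\|^q=O(m^{-a})$ as $m\to\infty$.
\end{lemma}

\begin{lemma}\label{le:expansion}
If $r\ge2$, then
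$$E(\hat b\hat b\T)=\frac{I_p}{m-p-2}+m^{-s}B+o(m^{-s}),$$
where $B_{pp}=0$ and $\tr B\ge\|E(YX^{\otimes r})\|_F^2$.
\end{lemma}

By Lemma \ref{le:ls}, $M=(\lambda^2/16)E(\hat b\hat b\T)+o(m^{-s})$. Since $c=M_{pp}$ and $B_{pp}=0$, Lemma \ref{le:expansion} gives
\begin{equation}\label{eq:signal}
m^s(M-cI_p)\to(\lambda^2/16)B .
\end{equation}
By Theorem \ref{th:structure} this limit has the form $\diag(D,0)$, and the bound on $\tr D$ follows.

In both cases $\Delta$ has a positive eigenvalue for all large $m$. The leading eigenspace of $M$ is then contained in $\calS$. For fixed $m$ we have $\Phi^\circ=M+O_P(n^{-1/2})$, and the Davis--Kahan theorem applies as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:threshold}]
By Lemma \ref{le:ls}, $16\lambda^{-2}m\widehat M_1$ converges in distribution and in all moments to $XX\T$. Lyapunov's theorem gives
$$Z_n:=16\lambda^{-2}mk^{1/2}(\widetilde M-M)\to Z$$
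in distribution. Here $Z$ is symmetric, with independent centered normal entries of variance $2$ on the diagonal and variance $1$ above it. Since $m\widetilde M=O_P(1)$, we have $mk^{1/2}(\Phi^\circ-\widetilde M)=O_P(m^{-1/2})$. With \eqref{eq:signal} this yields
$$16\lambda^{-2}mk^{1/2}(\Phi^\circ-cI_p)=Z_n+\tau_n\{B+o(1)\}+o_P(1),\qquad\tau_n=k^{1/2}m^{1-s}.$$
The left side has the same ordered eigenvectors as $\Phi^\circ$. Because $\hat\Sigma\to I_p$, it suffices to study these.

If $\tau_n\to\infty$, the left side divided by $\tau_n$ converges in probability to $B$. The leading eigenspace of $B$ lies in $\calS$, since $\tr B>0$. If $D$ is positive definite, the $d$ leading eigenvectors of $B$ span $\calS$. This proves sufficiency.

Otherwise $\tau_n\to\tau<\infty$ along a subsequence, and the left side converges in distribution to $Z+\tau B$. The law of $Z$ is orthogonally invariant and has a positive density on the symmetric matrices. So the leading eigenvalue of $Z$ is almost surely simple and its eigenline is uniform. The law of $Z+\tau B$ has the same null sets, so its leading eigenvalue is almost surely simple with eigenline outside $\calS$. The continuous mapping theorem proves necessity, and the case $\tau=0$ gives the last assertion.
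\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma \ref{le:lone}]
For every $\ell$, the first observation has label $1$ and the other $N=m-1$ have label $-1$. Translate the batch so that the negative observations have mean zero and the positive one is at $z$. The centered negative observations are independent of $X_1-\bar X_-$. Their scatter matrix $S_-$ is Wishart with $m-2$ degrees of freedom, and $m\hat\Sigma_1\succeq S_-$. By \eqref{eq:bound}, $\tr K^\circ(z)\le L\lambda mp/(m-p-3)$. For the second assertion we may take $z=\rho e_1$ with $\rho>0$, by equivariance.

\emph{Step 1: standardizing the negative observations.} The columns of their centered $N\times p$ data matrix are independent standard normal vectors in the $(m-2)$-dimensional space orthogonal to the vector of ones. Write the last $p-1$ columns as $OS^{1/2}$, where $O\T O=I_{p-1}$. Write the first column as $O\omega+Q^{1/2}e$, where $e$ is a unit vector orthogonal to the columns of $O$. Then $\Xi=(e,O)$, $S$, $\omega$ and $Q$ are independent, with
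$$\omega\sim N(0,I_{p-1}),\qquad Q\sim\chi^2_\nu,\qquad\nu=m-p-1,\qquad ES^{-1}=\frac{I_{p-1}}{m-p-2}.$$
The linear map
$$(x_1,x_{-1})\mapsto\big(Q^{-1/2}(x_1-\omega\T S^{-1/2}x_{-1}),\ S^{-1/2}x_{-1}\big)$$
sends the negative observations to the rows $\xi_1,\ldots,\xi_N$ of $\Xi$, and the positive one to $ve_1$ with $v=\rho Q^{-1/2}$. Note that $\sum_i\xi_i=0$, $\sum_i\xi_i\xi_i\T=I_p$ and $|\xi_{i1}|\le1$.

Fix $\ell$, and let $\zeta=(\zeta_1,\zeta_{-1})$ be the normal vector for the transformed batch. It is a function of $(v,\Xi)$, and $\|\zeta\|^2\le\lambda m$. By equivariance,
$$\hat\psi_1=Q^{-1/2}\zeta_1,\qquad\hat\psi_{-1}=S^{-1/2}(\zeta_{-1}-Q^{-1/2}\zeta_1\omega),$$
where the subscripts denote the first and the remaining coordinates. For fixed $v$, let $a(v)$ and $b(v)$ be the sums over $\ell$ of $E\zeta_1^2$ and of $E\|\zeta_{-1}\|^2$. The first diagonal entry of $K^\circ(\rho e_1)$ is
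$$\alpha(\rho)=E\{a(\rho Q^{-1/2})/Q\}.$$
By independence, the other $p-1$ diagonal entries sum to
$$\frac{(p-1)\alpha(\rho)+Eb(\rho Q^{-1/2})}{m-p-2}.$$
If $K^\circ(\rho e_1)$ is a multiple of the identity, we therefore have
\begin{equation}\label{eq:scalar}
(p-1)(m-p-3)\,\alpha(\rho)=Eb(\rho Q^{-1/2}).
\end{equation}
We show that the two sides have different orders as $\rho\to0$. Write $w_\pm>0$ for the two weights and $f(x)=\zeta\T x+f(0)$ for an affine fit. Multiplied by $m$, the transformed objective is
$$\|\zeta\|^2+\frac Nmv^2\zeta_1^2+\lambda\Lambda(f),\qquad\Lambda(f)=w_+\{1-f(ve_1)\}^++w_-\sum_i\{1+f(\xi_i)\}^+ .$$

\emph{Step 2: there is $v_0>0$ with $b(v)=0$ for $v\le v_0$.} Suppose that $w_+<Nw_-$. For small $v$, uniformly in $\Xi$, the numbers $\gamma_i=1/N+v\xi_{i1}$ lie in $[0,w_-/w_+]$. They satisfy $\sum_i\gamma_i=1$ and $\sum_i\gamma_i\xi_i=ve_1$. Hence
$$\Lambda(f)\ge w_+\{1-f(ve_1)\}+w_+\sum_i\gamma_i\{1+f(\xi_i)\}=2w_+ .$$
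The constant $f=-1$ attains this value, so the minimizer has $\zeta=0$.

Suppose instead that $w_+\ge Nw_-$. Then
$$\Lambda(f)\ge Nw_-\{1-f(ve_1)\}+w_-\sum_i\{1+f(\xi_i)\}=Nw_-(2-v\zeta_1).$$
The resulting lower bound on the objective is minimized at $\zeta_{-1}=0$ and $\zeta_1=\lambda Nw_-v/(2+2Nv^2/m)$. Take this $\zeta$ and choose the intercept so that $f(ve_1)=1$. For small $v$, uniformly in $\Xi$, all $f(\xi_i)=1+\zeta_1(\xi_{i1}-v)$ exceed $-1$. The bound is then attained, so the minimizer again has $\zeta_{-1}=0$.

\emph{Step 3: $a(v)>0$ for $v>1$.} If a minimizer $f$ had $\zeta_1=0$, then $f(ve_1)=f(0)=N^{-1}\sum_if(\xi_i)$. By Jensen's inequality the constant $f(0)$ would also be a minimizer. But no constant is optimal. Indeed, at a constant at least one hinge term is positive, and adding $\epsilon\{x_1-(1+v)/2\}$ lowers the argument of every hinge by at least $\epsilon(v-1)/2$. For small $\epsilon>0$ this gains a multiple of $\epsilon$ at a cost of $O(\epsilon^2)$.

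\emph{Step 4: comparison.} The density of $Q$ is bounded above and below by multiples of $x^{\nu/2-1}$ on $(0,1]$. Step 2 gives
$$Eb(\rho Q^{-1/2})\le L\lambda m\,P(Q<\rho^2/v_0^2)=O(\rho^\nu).$$
Restricting to $\rho^2/4<Q<\rho^2$ gives, for $\rho\le1$ and a constant $c_0>0$,
$$\alpha(\rho)\ge c_0\,\rho^{\nu-2}\int_{1/4}^1a(x^{-1/2})\,x^{\nu/2-2}\,dx .$$
The integral is positive by Step 3. Thus \eqref{eq:scalar} fails for all small $\rho>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:kappa}]
The mean $\bar X_-\sim N(0,I_p/(m-1))$ is independent of $X_1$ and of the centered negative observations. Hence
\begin{equation}\label{eq:conv}
K(x)=EK^\circ(x-\bar X_-),
\end{equation}
and $K$ is bounded. Orthogonal equivariance gives, for $x\ne0$,
$$K(x)=k_0(\|x\|)I_p+k_2(\|x\|)\,xx\T/\|x\|^2$$
with bounded $k_0$ and $k_2$. The ratio $V=\|U\|^2/\|X\|^2$ has a nondegenerate beta law with mean $d/p$ and is independent of $\|X\|$. Since $\tr J=0$,
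$$\tr\{JK(X)\}=\frac{p}{d(p-d)}\,k_2(\|X\|)\,(V-EV).$$
So $\kappa$ is bounded, radial and centered. For every integer $j\ge1$,
$$E\{\|U\|^{2j}\kappa(U)\}=\frac{p}{d(p-d)}\cov(V^j,V)\,E\{\|X\|^{2j}k_2(\|X\|)\},$$
and $\cov(V^j,V)>0$.

Suppose that $\kappa=0$ almost everywhere. Then all moments of the signed measure $A\mapsto E\{\|X\|^2k_2(\|X\|)I(\|X\|^2\in A)\}$ vanish. Its total variation has a finite exponential moment, so the measure is zero. Thus $K(x)$ is a multiple of $I_p$ almost everywhere. Convolution with a normal density is injective on bounded functions, because its Fourier transform has no zeros. Applying this to the traceless part of \eqref{eq:conv} shows that $K^\circ(z)$ is a multiple of $I_p$ almost everywhere. This contradicts Lemma \ref{le:lone}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:ls}]
Put $\tilde X_i=(X_i\T,1)\T$, $C=\sum_{i=1}^m\tilde X_i\tilde X_i\T$ and $\Pi=(I_p,0)$. Then
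$$\hat b=\Pi C^{-1}\sum_{i=1}^mY_i\tilde X_i .$$
Block inversion gives $\tr(mC^{-1})=1+\tr\hat\Sigma_1^{-1}+\hat\mu_1\T\hat\Sigma_1^{-1}\hat\mu_1$. Each moment of this quantity is bounded for large $m$. With the law of large numbers, this shows that
\begin{equation}\label{eq:Lq}
mC^{-1}\to I_{p+1}\quad\text{in $L^q$ for every $q<\infty$.}
\end{equation}
The vectors $Y_i\tilde X_i$ have mean zero, covariance $I_{p+1}$ and finite moments of all orders. The central limit theorem and the inequalities of Rosenthal and H\"older give the assertions about $\hat b$.

The class-balancing weights satisfy $w(Y_i)Y_i=(Y_i-\bar Y)/2$, where $\bar Y$ is the batch mean. Using $x^+\ge x$, the objective \eqref{eq:obj} is at least
$$\psi\T\hat\Sigma_1\psi-\frac\lambda2\psi\T\hat\Sigma_1\hat b+\frac\lambda m\sum_iw(Y_i).$$
This bound is minimized at $\psi=\lambda\hat b/4$. It is attained there, with $t=0$, if $|\hat b\T(X_i-\hat\mu_1)|\le4/\lambda$ for all $i$. By Markov's inequality, for every $q$,
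$$P(\hat\psi\ne\lambda\hat b/4)\le m(\lambda/4)^qE|\hat b\T(X_1-\hat\mu_1)|^q=O(m^{1-q/2}).$$
The last assertion follows from the Cauchy--Schwarz inequality and the moment bounds for $\hat\psi$ and $\hat b$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:expansion}]
Since $Y_i^2=1$, separating the diagonal terms of the double sum gives
\begin{equation}\label{eq:split}
E(\hat b\hat b\T)=E(\Pi C^{-1}\Pi\T)+m(m-1)E\big(Y_1Y_2\,\Pi C^{-1}\tilde X_1\tilde X_2\T C^{-1}\Pi\T\big).
\end{equation}
The first term is $E(m\hat\Sigma_1)^{-1}=I_p/(m-p-2)$.

\emph{Step 1: the leading term.} Write $C=A+F$ with $F=\tilde X_1\tilde X_1\T+\tilde X_2\tilde X_2\T$. The matrix $A$ is independent of the first two observations and also satisfies \eqref{eq:Lq}. Substitute
$$C^{-1}=\sum_{a=0}^s(-A^{-1}F)^aA^{-1}+(-A^{-1}F)^{s+1}C^{-1}$$
for both inverses in the second expectation of \eqref{eq:split}. Since $\|C^{-1}\|\le\|A^{-1}\|$, every product with more than $s$ factors $F$ has expectation $O(m^{-s-3})$.

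In the other products, expand each $F$ into its two summands. A term with $j_1$ factors $\tilde X_1\tilde X_1\T$ and $j_2$ factors $\tilde X_2\tilde X_2\T$ is, given $A$, a polynomial of degree at most $2j_i+1$ in $X_i$. Now $Y_i$ is orthogonal to all polynomials in $X_i$ of degree less than $r$. So the term has expectation exactly zero unless $2j_i+1\ge r$, that is $j_i\ge s/2$, for both $i$. Only the terms with $j_1=j_2=s/2$ remain, and their sign is $(-1)^s=1$. Letting $mA^{-1}\to I_{p+1}$ gives the stated expansion, with
\begin{equation}\label{eq:B}
B=\sum_{a=0}^sE\big(Y_1Y_2\,\Pi F^a\tilde X_1\tilde X_2\T F^{s-a}\Pi\T\big).
\end{equation}
Here too only the terms with $j_1=j_2=s/2$ contribute. Apart from $Y_1Y_2$, each such term is a matrix $X_iX_{i'}\T$ multiplied by $s$ scalars of the form $1+X_l\T X_{l'}$, with all indices in $\{1,2\}$. Its degree in each of $X_1$ and $X_2$ is at most $s+1\le r+1$.

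\emph{Step 2: $B_{pp}=0$.} Every monomial in the $(p,p)$ entry contains the last coordinate of $X_i$ for some $i\in\{1,2\}$. That coordinate is independent of $Y_i$ and of the other coordinates. If its exponent is one, the expectation vanishes. If its exponent is at least two, the degree in the other coordinates of $X_i$ is at most $r-1$, and the expectation vanishes again.

\emph{Step 3: the trace.} The trace of $B$ is a linear combination, with nonnegative integer coefficients, of the numbers
$$E\big\{Y_1Y_2(X_1\T X_2)^l\|X_1\|^{2a_1}\|X_2\|^{2a_2}\big\},\qquad l+2a_1\le r+1,\quad l+2a_2\le r+1 .$$
Such a number is zero unless both $l+2a_1$ and $l+2a_2$ lie in $\{r,r+1\}$. By parity this forces $a_1=a_2$. The number then equals $\|E(Y\|X\|^{2a_1}X^{\otimes l})\|_F^2$, which is nonnegative.

In the summand $a=s$ of \eqref{eq:B}, choose the factors $\tilde X_1\tilde X_1\T$ and $\tilde X_2\tilde X_2\T$ alternately, starting with the first. This term has trace
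$$E\{Y_1Y_2(X_1\T X_2)(1+X_1\T X_2)^s\}.$$
Since $1\le r\le s+1$, it contains $(X_1\T X_2)^r$ with coefficient at least one. Therefore $\tr B\ge\|E(YX^{\otimes r})\|_F^2$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. \emph{Ann. Statist.} 47.

Ben Arous, G., Gheissari, R. and Jagannath, A. (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{J. Mach. Learn. Res.} 22.

Buja, A., Brown, L., Berk, R., George, E., Pitkin, E., Traskin, M., Zhang, K. and Zhao, L. (2019). Models as approximations I: consequences illustrated with linear regression. \emph{Statist. Sci.} 34.

Buja, A. and Stuetzle, W. (2016). Smoothing effects of bagging: von Mises expansions of bagged statistical functionals. arXiv preprint.

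Cook, R. D. and Weisberg, S. (1991). Comment on ``Sliced inverse regression for dimension reduction''. \emph{J. Amer. Statist. Assoc.} 86.

Dimlioglu, T., Topollai, K. and Choromanska, A. (2026). Worker disagreement reveals sharp directions in local SGD. arXiv:2605.27739.

Dudeja, R. and Hsu, D. (2018). Learning single-index models in Gaussian space. \emph{Conference on Learning Theory}.

Fan, J., Wang, D., Wang, K. and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. \emph{Ann. Statist.} 47.

Jin, J., Ying, C. and Yu, Z. (2019). Distributed estimation of principal support vector machines for sufficient dimension reduction. arXiv:1911.12732.

Li, B., Artemiou, A. and Li, L. (2011). Principal support vector machines for linear and nonlinear sufficient dimension reduction. \emph{Ann. Statist.} 39.

Li, B. and Wang, S. (2007). On directional regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 102.

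Li, H., Zhu, M., Cao, Y. and Xu, X. (2025). Unified distributed estimation framework for sufficient dimension reduction based on conditional moments. arXiv:2509.11455.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. \emph{J. Amer. Statist. Assoc.} 87.

Luo, W. and Li, B. (2021). On order determination by predictor augmentation. \emph{Biometrika} 108.

Prendergast, L. A. and Garnham, A. L. (2016). Response and predictor folding to counter symmetric dependency in dimension reduction. \emph{Aust. N. Z. J. Stat.} 58.

Rifkin, R., Pontil, M. and Verri, A. (1999). A note on support vector machine degeneracy. \emph{Algorithmic Learning Theory}.

Rosenblatt, J. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. \emph{Inf. Inference} 5.

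Shin, S. J., Wu, Y., Zhang, H. H. and Liu, Y. (2017). Principal weighted support vector machines for sufficient dimension reduction in binary classification. \emph{Biometrika} 104.

Tyler, D. E., Critchley, F., D\"umbgen, L. and Oja, H. (2009). Invariant co-ordinate selection. \emph{J. R. Stat. Soc. B} 71.

Wang, X., Yang, Z., Chen, X. and Liu, W. (2019). Distributed inference for linear support vector machine. \emph{J. Mach. Learn. Res.} 20.

Xu, K., Zhu, L. and Fan, J. (2022). Distributed sufficient dimension reduction for heterogeneous massive data. \emph{Statist. Sinica} 32.

Yin, X. and Li, B. (2011). Sufficient dimension reduction based on an ensemble of minimum average variance estimators. \emph{Ann. Statist.} 39.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. \emph{J. Mach. Learn. Res.} 14.

Zhu, Y. and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. \emph{J. Amer. Statist. Assoc.} 101.

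\endgroup
\end{document}
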